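\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}
\newcommand{\ain}{\alpha_{\mathrm{in}}}
\newcommand{\aout}{\alpha_{\mathrm{out}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\begin{frontmatter}
\title{The price of being distribution-free. Least favourable edge weights and sharp limits for bipartite weighted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
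The Bipartite Mixed Membership Distribution-Free model of Qing and Wang specifies the mean of a network and leaves the law of its edge weights open. We study what this freedom costs when the weights are independent and only their variances are bounded, by a known function $V$ of their means. If this bound on the second moment is affine in the mean, the minimax squared-error risk equals that of a network with two-valued weights, at every network size. If $V$ is constant and the signal in each entry is weak, Normal weights are least favourable for estimating the mean matrix, up to a small change of variance and a small additive term. For two pure communities with known parameters and $n$ nodes on each side, exact recovery has the sharp threshold $|\pin-\pout|=(\sqrt{V(\pin)}+\sqrt{V(\pout)})\sqrt{2\log (n)/n}$. For the symmetric $K$-community mixed membership model with known parameters and constant $V$, above the spectral threshold, we give a polynomial-time algorithm. Under every admissible law, its error is at most the state-evolution error of Bayesian message passing for Normal noise, plus any fixed $\varepsilon$. This is optimal for two pure communities. For Hamming error, an example with missing edges shows that Normal weights are not least favourable near the threshold.
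\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
The edges of a bipartite network may carry ratings, counts, proportions or signs, and the law of these weights is rarely known. The Bipartite Mixed Membership Distribution-Free (BiMMDF) model of Qing and Wang \cite{QW} therefore constrains only the expectation of the adjacency matrix. They fit it by the spectral algorithm DiSP, bound the error through the largest variance and the largest deviation $\tau$ of an entry, and list separation conditions for eight weight distributions. They give no lower bound. How far can such a guarantee be improved while it remains distribution-free? To answer this with exact constants, one must find the hardest law among all those with given means and variances. One must also find a single estimator that does no worse under any of the others.

For a known weight distribution, the limits are well understood. Lower bounds for mixed membership estimation appear in \cite{JK,KW,SLKG}. Exact recovery thresholds and optimal error exponents appear in \cite{ABH,MNS,XJL}. When each entry carries a weak signal, the limiting Bayes risk under Normal noise is known \cite{DAM,Mio}, and a known smooth channel behaves like a Normal one \cite{LKZ,KXZ}. Approximate message passing (AMP) often attains this risk \cite{MV}.

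For an unknown weight distribution, sharp results need more structure. The universality theorems for AMP in \cite{BLM,CL} assume sub-Gaussian entries, and the adaptive denoiser of \cite{MRY} assumes identically distributed noise with a regular density. Under two moments only, Catoni \cite{Cat} obtained nearly Normal deviations for a single mean. The closest result for matrices is due to Ding, Hopkins and Steurer \cite{DHS}. They find a vector with non-trivial correlation with a symmetric rank-one spike, down to the spectral threshold, but they do not determine the optimal error.

For comparing weight distributions, two-point laws are known to be extremal in several senses. They are least favourable for the mean of a bounded variable \cite{HL}, and they minimize the Hellinger distance at given means and variances \cite{Nis}. The binary symmetric channel is the noisiest symmetric binary-input channel of given $\chi^2$-capacity \cite{RP}, in the less-noisy order studied in \cite{MP}. Our first theorem is a relative of these facts. It gives one estimator that works for all laws at once, bounded or not.

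This paper makes four contributions.
\begin{itemize}
\item[a)] If the second moment of each weight is bounded by an affine function of its mean, two-valued weights are exactly least favourable for squared error (Theorem \ref{T1}). The Bernoulli and signed networks of \cite{QW} are therefore the hardest members of their classes. For a constant variance bound and weak entries, Normal weights are nearly least favourable for the mean matrix, whatever the parameter set (Theorem \ref{T2}).
\item[b)] For two pure communities with known parameters, one formula gives the sharp distribution-free separation condition for every positive variance bound (Theorem \ref{T3}). It does not involve $\tau$.
\item[c)] In the symmetric $K$-community model with known parameters, above the spectral threshold, a polynomial-time algorithm reaches the state-evolution error of AMP under a variance bound alone (Theorem \ref{T4}). For two pure communities this takes the two-moment guarantee from non-trivial correlation to the optimal error.
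\item[d)] For Hamming error with two pure communities, being distribution-free has a real cost. At distance $\varepsilon$ above the threshold the best guaranteed overlap has order $\varepsilon$, whereas Normal weights allow order $\sqrt\varepsilon$ (Theorem \ref{T5}).
\end{itemize}
Section \ref{sec2} defines the model and the risks. Section \ref{sec3} describes the algorithm. Section \ref{sec4} states the main results, with examples. Section \ref{sec5} treats missing edges and Hamming error, and Section \ref{sec6} concludes. All proofs are in the appendix.

\section{The distribution-free class of BiMMDF}\label{sec2}
We write $M'$ for the transpose of a matrix $M$, and $M(I,J)$ for its submatrix with rows $I$ and columns $J$. The network has $n_r$ row nodes, $n_c$ column nodes and adjacency matrix $A$. Its $N=n_rn_c$ entries are indexed by $e=(i,j)$. As in \cite{QW}, the rows of $\Pi_r\in\R^{n_r\times K}$ and $\Pi_c\in\R^{n_c\times K}$ are probability vectors, and
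\[
\E[A]=\Omega=\rho\,\Pi_rP\Pi_c'.
\]
The parameter $\vartheta=(\Pi_r,\Pi_c,\rho P)$ ranges over a set $\Theta$.

\begin{defin}\label{D1}
Let $V$ be a nonnegative function. A law of $A$ is \emph{admissible} for $\vartheta$ if the entries are independent, $\E[A_e]=\Omega_e$ and $\Var(A_e)\le V(\Omega_e)$ for all $e$. For a target $\psi(\vartheta)$ in a Euclidean space, the \emph{distribution-free risk} is
\[
\cR(V)=\inf_T\ \sup_{\vartheta\in\Theta}\ \sup_{\text{admissible laws}}\E\|T(A)-\psi(\vartheta)\|^2 .
\]
For a known distribution $\mathcal F$ indexed by its mean, $\cR(\mathcal F)$ is the ordinary minimax risk. In the \emph{Bayes version} of either risk, $\vartheta$ is drawn from a prior. The admissible law may then depend measurably on $\vartheta$.
\end{defin}

\begin{rem}
Natural targets are $\Omega$, the co-membership matrices $\Pi_r\Pi_r'$ and $\Pi_r\Pi_c'$, and $\Pi_r$ itself when $\Theta$ fixes the community labels. An admissible law may vary from entry to entry and need not have a third moment. Each of our lower bounds uses a single distribution $\mathcal F$ for given $n$. The results therefore also hold if BiMMDF is read as having one unknown $\mathcal F$.
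\end{rem}

For $a<b$, let $\mathcal F_{a,b}$ be the distribution on $\{a,b\}$ with the prescribed mean $\omega\in[a,b]$. Its variance is
\[
V_{a,b}(\omega)=(b-\omega)(\omega-a).
\]
The bound $\Var(A_e)\le V_{a,b}(\Omega_e)$ is the affine bound $\E[A_e^2]\le(a+b)\Omega_e-ab$. Bernoulli networks use $\mathcal F_{0,1}$ and signed networks use $\mathcal F_{-1,1}$.

Our algorithm is designed for the following $K$-community version of the model in which \cite{QW} studies separation.

\begin{defin}\label{D2}
In the \emph{symmetric model}, $n_r=n_c=n$, $V\equiv\sigma^2$, and $\rho P$ has diagonal entries $\pin$ and off-diagonal entries $\pout$. The rows of $\Pi_r$ and $\Pi_c$ are drawn independently from a law $\nu$ on the simplex. This law is invariant under permutations of the $K\ge2$ communities and is not a point mass. The signal strength is
\[
\theta=\frac{\sqrt n\,|\pin-\pout|}{\sigma}\cdot\frac{\E_{\pi\sim\nu}\|\pi-\mathbf 1/K\|^2}{K-1}.
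\]
We keep $K,\nu,\theta$ fixed as $n\to\infty$, and we treat $\nu,\sigma,\pin,\pout$ as known.
\end{defin}

Put $d=K-1$ and $\bar p=\pout+(\pin-\pout)/K$. By symmetry, the covariance of $\pi$ is a multiple of the identity on $\mathbf 1^\perp\cong\R^d$. Let $x_i,y_j\in\R^d$ be the centred memberships of row $i$ and column $j$, scaled to have identity covariance. Let $X,Y$ be the matrices with these rows, and let $M\ge1$ bound their norms. After replacing $A$ by $\pm(A-\bar p\mathbf 1\mathbf 1')/\sigma$, the model reads
\begin{align}\label{normal}
\E[A(i,j)\mid X,Y]=\frac{\theta}{\sqrt n}\langle x_i,y_j\rangle,\qquad \Var(A(i,j)\mid X,Y)\le1 .
\end{align}
For two pure communities, $x_i$ and $y_j$ are uniform signs.

\section{A multilinear algorithm for fitting the model}\label{sec3}
A polynomial is \emph{multilinear} if it has degree at most one in each variable. Let $G$ be multilinear, and let the $A_e$ be independent with means $\Omega_e$ and finite variances. The Taylor expansion $G(A)=\sum_S\partial_SG(\Omega)\prod_{e\in S}(A_e-\Omega_e)$ runs over sets $S$ of entries, and its terms are orthogonal. Hence
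\begin{align}\label{hoeff}
\E[G(A)]=G(\Omega),\qquad \E\|G(A)\|^2=\sum_S\|\partial_SG(\Omega)\|^2\prod_{e\in S}\Var(A_e).
\end{align}
This is Hoeffding's decomposition \cite{Hoe}. The risk of a multilinear estimator depends on only two moments of each entry, and it increases with each variance.

AMP applies a nonlinear function to weighted row sums and relies on these sums being nearly Normal. Under Definition \ref{D1} they need not be. We replace the nonlinear step by a multilinear one, using the classical correspondence between Hermite polynomials and elementary symmetric polynomials \cite{RV}. A related polynomial view of AMP is developed in \cite{BLM,MW}.

Let $\cC=(C_1,\dots,C_L)$ be a partition of a set of columns, with empty cells allowed. Let $H_\alpha$, $\alpha\in\mathbb N^L$, be the Hermite polynomials, normalized by $\E H_\alpha(m+Z)=m^\alpha$ for standard Normal $Z$. Let $\mathsf e_k$ be the $k$-th elementary symmetric polynomial. For a polynomial $g=\sum_\alpha c_\alpha H_\alpha$ on $\R^L$ and a row vector $a$, define
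\begin{align}\label{tilde}
g^{\cC}(a)=\sum_\alpha c_\alpha\prod_{l=1}^L\alpha_l!\;\mathsf e_{\alpha_l}\Big(\big(a_j/\sqrt{|C_l|}\big)_{j\in C_l}\Big).
\end{align}
This is a multilinear substitute for $g$ evaluated at the normalized cell sums of $a$.

Write $[z]_{R,\varepsilon}$ for $z$ clipped to $[-R,R]$ and then rounded toward zero to a multiple of $\varepsilon$. The algorithm works with the normalization (\ref{normal}) and uses three routines.
\begin{itemize}
\item \textsc{Start}$(I,J)$. Fix an odd $\ell=O(\log n)$. For $i\in I$ and $j\in J$, let $W(i,j)$ be the average of $\prod_{e\in\gamma}(\sqrt nA_e/\theta)$ over all self-avoiding paths $\gamma$ of length $\ell$ from $i$ to $j$ in $I\times J$, as in \cite{HS,DHS}. Approximate $W$ by colour coding \cite{AYZ}. Take the left singular vectors $u_k$ whose singular values exceed $\varepsilon\|W\|_F$. Partition $I$ by the values of $([\sqrt{|I|}\,u_k(i)]_{1/\varepsilon,\varepsilon})_k$.
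\item \textsc{Refine}$(I,\cC)$. For a fixed list of polynomials $g_1,\dots,g_m$, partition $I$ by the values of $([g_k^{\cC}(A(i,:))]_{M,\varepsilon})_{k\le m}$.
\item \textsc{Partition}$_t(I,J)$. If $t=0$, return \textsc{Start}$(I,J)$. Otherwise split $I$ into a fixed number of nearly equal groups. For each group $I_0$, apply \textsc{Partition}$_{t-1}$ to the transpose of $A(I\setminus I_0,J)$ to get a partition $\cC$ of $J$, and compute \textsc{Refine}$(I_0,\cC)$. Return all the resulting cells.
\end{itemize}

\begin{algorithm}
\caption{\textbf{Multilinear partition refinement (MPR)}}\label{alg}
\begin{algorithmic}[1]
\Require The normalized matrix $A$ and a depth $t$.
\Ensure An estimate $\hat\Omega$.
\State Split the rows, and also the columns, into a fixed number of nearly equal groups.
\For{each row group $I$ and each column group $J$}
\State Apply \textsc{Partition}$_t$ to $A(I^c,J^c)$ and to its transpose, to partition $I^c$ and $J^c$.
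\State Use \textsc{Refine} to partition $I$ from $A(I,J^c)$, and to partition $J$ from $A(I^c,J)'$.
\State On each product of a cell of $I$ and a cell of $J$, let $\hat\Omega$ be the average of $A$.
\EndFor
\State Undo the normalization.
\end{algorithmic}
\end{algorithm}

The depth, the numbers of groups, the meshes and the lists of polynomials are chosen in \ref{A4}. They may differ between levels, but they depend only on $\theta$, $\nu$ and the desired accuracy. Every partition has a bounded number of cells, and MPR uses polynomially many arithmetic operations and singular value decompositions. Because it passes partitions between levels, it never has to align community labels.

\section{Main results}\label{sec4}
The first theorem holds for all $n_r,n_c,K$ and $\Theta$.

\begin{thm}\label{T1}
(Two-valued weights are least favourable) Suppose that $V=V_{a,b}$ and that all $\Omega_e$ lie in $[a,b]$.
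\begin{itemize}
\item[(a)] Let $T$ be an estimator defined on $\{a,b\}^N$, and let $\tilde T$ be its multilinear extension to $\R^N$. For every $\vartheta$, the largest risk of $\tilde T$ over admissible laws equals the risk of $T$ under $\mathcal F_{a,b}$. Hence, for every target and in both the minimax and the Bayes version,
\[
\cR(V_{a,b})=\cR(\mathcal F_{a,b}).
\]
\item[(b)] Let $\psi$ take finitely many values. If a rule misidentifies $\psi(\vartheta)$ with probability $\epsilon(\vartheta)$ under $\mathcal F_{a,b}$, then some randomized rule does so with probability at most $2\epsilon(\vartheta)$ under every admissible law, for all $\vartheta$. The factor $2$ cannot be reduced in general.
\end{itemize}
\end{thm}

A constant $V$ is not of this form. It is close to one when the signal in each entry is small compared with the noise.

\begin{thm}\label{T2}
(Normal weights are nearly least favourable) Let $V\equiv\sigma^2$ and $\psi=\Omega$, with the Frobenius norm. Suppose that $|\Omega_e-\bar p|\le\delta\sigma$ for a fixed $\bar p$, all $e$ and all $\vartheta\in\Theta$. Write $\mathcal N_v$ for Normal weights of variance $v$. For $0<\varepsilon\le1$, in both the minimax and the Bayes version,
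\[
\cR(\mathcal N_{\sigma^2})\le\cR(V)\le\cR\big(\mathcal N_{(1+\varepsilon)(1+\delta^2)\sigma^2}\big)+\frac{3N\delta^4\sigma^2}{\varepsilon}.
\]
\end{thm}

For $n_r=n_c=n$ and fixed $K$, the natural scale of the risk is $n\sigma^2$. The last term is $o(n\sigma^2)$ for a suitable $\varepsilon\to0$ whenever $\delta=o(n^{-1/4})$. This range contains the spectral threshold $\delta\asymp n^{-1/2}$ and extends well past the level $\delta\asymp\sqrt{\log(n)/n}$ at which the consistency theorem of \cite{QW} begins to apply.

We next turn to separation. Let $n_r=n_c=n$, let $x,y\in\{-1,1\}^n$ be arbitrary, and let $\Omega(i,j)$ be $\pin$ if $x_i=y_j$ and $\pout$ otherwise. \emph{Exact recovery} means finding $(x,y)$ up to a common sign.

\begin{thm}\label{T3}
(Sharp separation condition) Let $\pin\ne\pout$ and $V(\pin),V(\pout)>0$ be known. They may depend on $n$ in any way. Put
\[
\Delta=\bigg(\frac{\pin-\pout}{\sqrt{V(\pin)}+\sqrt{V(\pout)}}\bigg)^2 .
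\]
If $\liminf n\Delta/\log n>2$, some estimator achieves exact recovery with probability tending to one, uniformly over $x$, $y$ and all admissible laws. If $\limsup n\Delta/\log n<2$, there is an admissible two-point distribution under which every estimator succeeds with probability tending to zero, for uniformly random $x$ and balanced $y$.
\end{thm}

The following examples cover the variance functions of all eight distributions in \cite{QW}. Each threshold refers to the whole admissible class. A particular known law may be easier.

\begin{Ex}
Let $\pin=\ain\log(n)/n$ and $\pout=\aout\log(n)/n$, with $\ain,\aout>0$ fixed. For the \textbf{Bernoulli}, \textbf{Poisson} and \textbf{Binomial} variance functions, the threshold is $|\sqrt{\ain}-\sqrt{\aout}|=\sqrt2$. This is the constant of \cite{ABH}, with which \cite{QW} compares its conditions. It survives when nothing but the variance bound is known.
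\end{Ex}

\begin{Ex}
For $V\equiv\sigma^2$, as for \textbf{Normal} and \textbf{Logistic} weights, the threshold is $|\pin-\pout|=\sigma\sqrt{8\log(n)/n}$.
\end{Ex}

\begin{Ex}
For $V(\omega)=c\omega^2$, as for \textbf{Exponential} ($c=1$) and \textbf{Uniform} ($c=1/3$) weights, the threshold is $|\pin-\pout|=(\pin+\pout)\sqrt{2c\log(n)/n}$.
\end{Ex}

\begin{Ex}
For $V(\omega)=1-\omega^2$, as for \textbf{signed networks}, the threshold is $|\arcsin\pin-\arcsin\pout|=\sqrt{8\log(n)/n}$. The least favourable law is the signed law itself.
\end{Ex}

\begin{rem}
The last example shows that Corollary 1 of \cite{QW} is not sufficient as stated. For signed networks it asks only that $||\ain|-|\aout||\gg2$. The choice $\ain=2\log n$, $\aout=\log n$ satisfies this, and $P$ has condition number $3$. Yet $n\Delta\to0$, so no estimator makes all node-wise errors small.
\end{rem}

The estimators behind Theorems \ref{T1}--\ref{T3} take exponential time. We now state the guarantee for MPR. In the symmetric model, let $x$ have the law of $x_i$ and let $Z$ be an independent standard Normal vector in $\R^d$. Put
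\[
F(s)=1-\frac1d\,\E\big\|x-\E[x\mid\sqrt s\,x+Z]\big\|^2,\qquad f(q)=F(\theta^2q).
\]
The map $f$ is the state evolution of Bayesian AMP under Normal noise \cite{LKZ,MV}. The function $F$ is continuous, nondecreasing and at most $1$, and linear estimation gives $F(s)\ge s/(1+s)$. So for $\theta>1$ we have $f(q)>q$ on $(0,1-\theta^{-2})$, and $f$ has a smallest positive fixed point $q_*\ge1-\theta^{-2}$. We measure an estimator by
\[
\mathrm{Err}(\hat\Omega)=\sup_{\text{admissible laws}}\frac{\E\|\hat\Omega-\Omega\|_F^2}{\E\|\Omega-\bar p\mathbf 1\mathbf 1'\|_F^2}.
\]
This is also the relative squared error for the centred co-membership matrix $\Pi_r\Pi_c'-\mathbf 1\mathbf 1'/K$.

\begin{thm}\label{T4}
(Error of MPR) Consider the symmetric model with $\theta>1$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$, MPR can be tuned to run in polynomial time and satisfy $\limsup_n\mathrm{Err}(\hat\Omega)\le1-q_*^2+\varepsilon$.
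\item[(b)] Suppose that $K=2$ and that $q_*$ is the only positive fixed point of $f$, which holds when all nodes are pure. Then $\inf_{\hat\Omega}\mathrm{Err}(\hat\Omega)\to1-q_*^2$, where the infimum is over all estimators.
\end{itemize}
\end{thm}

For two pure communities, $q_*$ is the positive solution of $q=\E\tanh(\theta^2q+\theta\sqrt q\,Z)$. In that model, heavy tails, unequal variances and laws that depend on the memberships add nothing to the limiting squared error, even for polynomial-time estimators.

\section{Missing edge}\label{sec5}
In \cite{QW}, missing edges are generated by multiplying $A$ entrywise by an independent mask, for instance a Bernoulli$(p)$ mask $\mathcal A$. The entries $A_e\mathcal A_e/p$ have mean $\Omega_e$ and variance at most $(V(\Omega_e)+(1-p)\Omega_e^2)/p$. Such networks are therefore covered by Definition \ref{D1}.

Missing edges also show that squared error is essential in Theorem \ref{T2}. Take the symmetric model with two pure communities. Encode an estimate of $\Pi_r$ by $\hat x_i=\hat\Pi_r(i,1)-\hat\Pi_r(i,2)\in[-1,1]$. The row Hamming error of \cite{QW} is then one minus the \emph{overlap} $|\langle\hat x,x\rangle|/n$. Let $O_n$ be the largest expected overlap that one estimator can guarantee under all admissible laws.

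\begin{thm}\label{T5}
(Hamming error) Let $\theta>1$, and let $\varrho>0$ solve $\varrho=1-e^{-\theta^2\varrho}$. For two pure communities in the symmetric model,
\[
1-\theta^{-2}\le q_*\le\liminf_nO_n\le\limsup_nO_n\le\varrho\le2(1-\theta^{-2}).
\]
Overlap $q_*-\varepsilon$ is attainable in polynomial time for each fixed $\varepsilon>0$. Under Normal weights, limiting overlap $2\Phi(\sqrt{\theta^2-1})-1$ is attainable, where $\Phi$ is the standard Normal distribution function.
\end{thm}

As $\theta\downarrow1$, the Normal overlap is asymptotic to $\sqrt{2(\theta^2-1)/\pi}$. It exceeds the distribution-free optimum by an unbounded factor. The upper bound comes from a noiseless signed network with almost all edges missing. In the normalization (\ref{normal}), this network is
\begin{align}\label{erase}
A(i,j)=\frac{\sqrt n}{\theta}\,x_iy_j\,\mathcal A(i,j),\qquad \mathcal A(i,j)\sim\mathrm{Bernoulli}(\theta^2/n).
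\end{align}
It reveals a few nodes completely and the others not at all, whereas Normal weights reveal a little about every node.

\section{Conclusion and future work}\label{sec6}
We have identified the laws that limit any variance-based guarantee for BiMMDF. For squared error they are the two-valued laws when the second moment bound is affine. For weak entries, a constant bound and the target $\Omega$, the Normal law is nearly as hard. In the symmetric model with two pure communities, the resulting limit can be approached in polynomial time.

Several questions remain. First, Theorem \ref{T5} determines the optimal overlap only within a factor of two. Second, the estimator in Theorem \ref{T3} is not efficient, and Theorems \ref{T3}--\ref{T5} take the block parameters as known. Third, we do not claim that MPR is optimal for $K\ge3$, where a computational gap is expected for large $K$ even under Normal weights \cite{LKZ}. Finally, the constants in the running time of MPR are very large, and we have not tested it numerically.

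\appendix
\section{Proof of theoretical results}
\subsection{Proof of Theorem \ref{T1}}
\begin{proof}
(a) Apply (\ref{hoeff}) to $G=\tilde T-\psi(\vartheta)$. The right side is largest when every variance equals $V_{a,b}(\Omega_e)$. This happens under $\mathcal F_{a,b}$, where $\tilde T(A)=T(A)$. Hence $\cR(V_{a,b})\le\cR(\mathcal F_{a,b})$. The reverse inequality holds because $\mathcal F_{a,b}$ is admissible.

(b) Identify the values of $\psi$ with the standard basis vectors $u_k$, and let $T$ be the vector of output probabilities of the given rule. By convexity, $\E\|T-\psi\|^2\le2\epsilon(\vartheta)$ under $\mathcal F_{a,b}$. By (a), the same bound holds for $\tilde T$ under every admissible law.

For any vector $z$, put $r_k(z)=(1-\|z-u_k\|^2)_+=(2z_k-\|z\|^2)_+$. Let $S=\{k:r_k(z)>0\}$ and $s=\sum_{k\in S}z_k$. The Cauchy--Schwarz inequality gives
\[
\sum_kr_k(z)=2s-|S|\,\|z\|^2\le2s-s^2\le1 .
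\]
So there is a rule that outputs each $k$ with probability at least $r_k(\tilde T(A))$. Its error probability is at most $\E\|\tilde T(A)-\psi\|^2\le2\epsilon(\vartheta)$. The factor $2$ arises as in the bound of Cover and Hart \cite{CH}.

For sharpness, take a single entry with $(a,b)=(-1,1)$ and $\Omega=\pm\omega$. Under $\mathcal F_{-1,1}$, its sign errs with probability $(1-\omega)/2$. The law that equals $1/\Omega$ with probability $\omega^2$ and $0$ otherwise is admissible. It forces error at least $(1-\omega^2)/2$ for one of the two signs. The ratio tends to $2$ as $\omega\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
\begin{proof}
The first inequality holds because Normal weights are admissible. For the second, translate so that $\bar p=0$, and put $b^2=(1+\delta^2)\sigma^2$. Then $\sigma^2\le V_{-b,b}(\Omega_e)$, so Theorem \ref{T1} gives $\cR(V)\le\cR(\mathcal F_{-b,b})$.

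The estimators from $\{-b,b\}^N$ to $[-b,b]^N$ form a compact convex set, on which each risk is convex and continuous. By the minimax theorem, the minimax risk under $\mathcal F_{-b,b}$ is the supremum of its Bayes risks. It therefore suffices to compare Bayes risks for a fixed prior. We use entrywise replacement and erasures, in the manner of \cite{DAM,KXZ}.

Rescale so that $b=1$. Then $|\Omega_e|\le w$, where $w^2=\delta^2/(1+\delta^2)$. Let $B$ have distribution $\mathcal F_{-1,1}$ with mean $\Omega$. For $0<t\le1$, let $B^t$ keep each entry of $B$ independently with probability $t$, and let $G^t=\sqrt t\,\Omega+Z$ with standard Normal $Z$. Write $\mathcal I$ for mutual information.

\emph{One entry.} Let $\Omega_e$ have any law on $[-w,w]$, with variance $v$. We have $\mathcal I(\Omega_e;B_e)=\E h(\Omega_e)-h(\E\Omega_e)$ for a function $h$ with $h''(s)=1/(1-s^2)\in[1,1+\delta^2]$. Therefore
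\begin{align}\label{oneB}
\tfrac12tv\le\mathcal I(\Omega_e;B_e^t)\le\tfrac12tv+\tfrac12w^2\delta^2 .
\end{align}
For the Normal channel, $\mathcal I(\Omega_e;G_e^t)=\frac12\int_0^tm(s)\,ds$ with $m(s)=\E\Var(\Omega_e\mid G_e^s)$ \cite{GSV}. Moreover $m'(s)=-\E[\Var(\Omega_e\mid G_e^s)^2]\in[-w^4,0]$ \cite{GWSV}. Therefore
\begin{align}\label{oneG}
\tfrac12tv-\tfrac14w^4\le\mathcal I(\Omega_e;G_e^t)\le\tfrac12tv .
\end{align}

\emph{All entries.} Replace the entries of $G^t$ by those of $B^t$ one at a time. At each step, apply (\ref{oneB}) and (\ref{oneG}) to the conditional law of $\Omega_e$ given the other observations. The chain rule gives
\[
0\le\mathcal I(\Omega;B^t)-\mathcal I(\Omega;G^t)\le\tfrac34Nw^2\delta^2 .
\]
Let $R_B$ and $R_G$ be the Bayes risks given $B$ and $G^t$. Reveal the erased entries of $B^t$ one at a time. By (\ref{oneB}), entry $e$ adds at least $\frac12\E\Var(\Omega_e\mid B)$ to the information. So $\mathcal I(\Omega;B)-\mathcal I(\Omega;B^t)\ge\frac12(1-t)R_B$. The vector form of the identity in \cite{GSV}, with monotonicity of the Bayes risk in $t$, gives $\mathcal I(\Omega;G^1)-\mathcal I(\Omega;G^t)\le\frac12(1-t)R_G$. Together these yield
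\[
R_B\le R_G+\frac{3Nw^2\delta^2}{2(1-t)} .
\]
Take $t=1/(1+\varepsilon)$, so that $1/(1-t)\le2/\varepsilon$. Undoing the scaling multiplies the risks by $b^2$, and $b^2w^2=\sigma^2\delta^2$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
\begin{proof}
Exactly one quadratic with leading coefficient $-1$ agrees with $V$ at $\pin$ and $\pout$. It is positive there, so it equals $V_{a,b}$ with $\pin,\pout\in(a,b)$. The admissible classes of $V$ and $V_{a,b}$ coincide.

Write a mean as $\omega=a+(b-a)\sin^2\varphi$ with $0<\varphi<\pi/2$. Then $\sqrt{V_{a,b}(\omega)}=\frac12(b-a)\sin2\varphi$, so $\Delta=\tan^2(\varphi_{\mathrm{in}}-\varphi_{\mathrm{out}})$. Let $\mu_{\mathrm{in}},\mu_{\mathrm{out}}$ be the two laws on $\{a,b\}$. As in \cite{Nis}, their Hellinger affinity is
\[
\beta=\sum\sqrt{\mu_{\mathrm{in}}\mu_{\mathrm{out}}}=\cos(\varphi_{\mathrm{in}}-\varphi_{\mathrm{out}})=(1+\Delta)^{-1/2}.
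\]
By Theorem \ref{T1}(b), it suffices to find the threshold under $\mathcal F_{a,b}$. This is a standard likelihood computation, which we include to cover all densities.

\emph{Above the threshold.} For some $c\in(0,1]$ and all large $n$, we have $\beta^n\le n^{-1-c}$. Up to the common sign, a wrong labelling flips $s$ rows and $t$ columns with $1\le m=s+t\le n$. It changes $nm-2st\ge nm(1-m/(2n))$ entries of $\Omega$. Maximum likelihood therefore errs with probability at most
\[
\sum_{m=1}^n\binom{2n}{m}n^{-(1+c)m(1-m/(2n))}\le\sum_{m\ge1}(2n^{-c/2})^m+4^nn^{-cn/4}\to0 ,
\]
where we split the sum at $m=cn/2$.

\emph{Below the threshold.} Reveal $y$. Adding one column if necessary, assume that each sign occurs $m=\lceil n/2\rceil$ times in $y$. The rows then pose $n$ independent tests of $(\mu_{\mathrm{in}}\otimes\mu_{\mathrm{out}})^{\otimes m}$ against $(\mu_{\mathrm{out}}\otimes\mu_{\mathrm{in}})^{\otimes m}$. Let $\Lambda$ be the log-likelihood ratio of one test, and let $\E_*$ refer to the normalized geometric mean of its two laws. Its Bayes error is $\epsilon_n=\frac12\beta^{2m}\E_*e^{-|\Lambda|/2}$.

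Under $\E_*$, $\Lambda$ is a sum of $m$ independent symmetric terms. The inequality $\sqrt{uv}\log^2(u/v)\le4(\sqrt u-\sqrt v)^2$ bounds the variance of each by $8(1-\beta^2)/\beta^2=8\Delta$. Jensen's inequality gives $\epsilon_n\ge\frac12\exp(-m\Delta-\sqrt{2m\Delta})$, so $n\epsilon_n\to\infty$. The success probability is at most $(1-\epsilon_n)^n\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}\label{A4}
We use the normalization (\ref{normal}). Every $o(1)$ and $o_P(1)$ below is uniform over admissible laws and over the index sets involved.

For a partition $\cP$ of a set $I$ of rows, let $\bar x_i$ be the average of the true vectors $x_k$ over the cell of $i$. Define
\[
Q(\cP)=\frac1{|I|}\sum_{i\in I}\bar x_i\bar x_i',\qquad q(\cP)=\lambda_{\min}(Q(\cP))\in[0,M^2].
\]
We call $q(\cP)$ the \emph{quality} of $\cP$, and we define it for column partitions in the same way. We show that \textsc{Refine} turns quality $q$ into nearly $f(q)$ and that \textsc{Start} gives positive quality. We then iterate.

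\begin{lem}\label{L1}
Fix a polynomial $g$ on $\R^L$ and a constant $B$. Let $a_1,\dots,a_n$ be independent, with means $|\mu_j|\le B/\sqrt n$ and variances at most $1$. Let $m_l=\sum_{j\in C_l}\mu_j/\sqrt{|C_l|}$, with $m_l=0$ for an empty cell. Then, uniformly over $\cC$, the laws and $|z|\le B$,
\[
\E(g^{\cC}(a)-z)^2\le\E(g(m+Z)-z)^2+O(n^{-1/2}).
\]
\end{lem}
\begin{proof}
Absorb $z$ into the constant coefficient of $g$, and put $\bar g(m)=\sum_\alpha c_\alpha m^\alpha$. The numbers $\xi_j=\mu_j/\sqrt{|C_l|}$, $j\in C_l$, have absolute sum at most $B$, and each has absolute value at most $B/\sqrt n$. Hence, for a set $S$ of bounded size and a fixed $k$,
\[
k!\,\mathsf e_k\big((\xi_j)_{j\in C_l\setminus S}\big)=m_l^k+O(n^{-1/2}).
\]
If $S\subset\bigcup_lC_l$ has $s_l$ elements in $C_l$, differentiating (\ref{tilde}) gives
\[
\partial_Sg^{\cC}(\mu)=\big(\partial^s\bar g(m)+O(n^{-1/2})\big)\prod_{l:\,s_l>0}|C_l|^{-s_l/2}.
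\]
There are at most $\prod_l|C_l|^{s_l}/s_l!$ such sets, and the derivative vanishes when $|S|>\deg g$. By (\ref{hoeff}),
\[
\E\,g^{\cC}(a)^2\le\sum_s\frac{(\partial^s\bar g(m))^2}{s!}+O(n^{-1/2}).
\]
The sum equals $\E\,g(m+Z)^2$, because $g(m+Z)=\sum_s\partial^s\bar g(m)H_s(Z)/s!$ and the $H_s(Z)$ are orthogonal with second moments $s!$.
\end{proof}

\begin{lem}\label{L2}
Given $L$ and $\varepsilon>0$, \textsc{Refine} can be tuned so that the following holds for every fixed $c>0$. Let $I,J$ be fixed sets with $|I|\ge cn$. Let $\cC$ be a partition of $J$ into at most $L$ cells that is conditionally independent of $A(I,J)$ given $(X,Y)$. Then, with probability $1-o(1)$, the output $\cP$ satisfies
\[
q(\cP)\ge f\Big(\frac{|J|}{n}q(\cC)\Big)-\varepsilon .
\]
\end{lem}
\begin{proof}
Use the mesh $\varepsilon_0=\varepsilon/(2+4M)$. We first choose the list of polynomials.

Let $D\in\R^{L\times d}$ satisfy $\|D\|_F\le\theta M$, let $u$ be a unit vector, and put $s=\lambda_{\min}(D'D)$. From $Dx+Z$ one can simulate $\sqrt s\,x+Z$ by a linear map and added noise. By permutation symmetry, the posterior mean in the latter channel has error covariance $(1-F(s))I_d$. The law of $Dx+Z$ has exponential moments, so polynomials are dense in its $L^2$ space. Hence some polynomial $g$ satisfies
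\begin{align}\label{net}
\E\big(\langle u,x\rangle-g(Dx+Z)\big)^2<1-F(\lambda_{\min}(D'D))+\varepsilon_0 .
\end{align}
Both sides are continuous in $(D,u)$. By compactness, a finite list $g_1,\dots,g_m$ contains such a polynomial for every $(D,u)$.

Now let $D$ have rows $\theta\sqrt{|C_l|/n}\;\bar y_{C_l}'$, where $\bar y_{C_l}$ is the average of $y_j$ over $C_l$. Then $D'D=\theta^2(|J|/n)Q(\cC)$, and for row $i$ the vector of normalized cell means in Lemma \ref{L1} is $Dx_i$. Put $z_{ik}=[g_k^{\cC}(A(i,:))]_{M,\varepsilon_0}$. Clipping does not increase the distance to $\langle u,x_i\rangle$, and rounding adds at most $4M\varepsilon_0$ to its square. So Lemma \ref{L1} gives
\[
\E\big[(\langle u,x_i\rangle-z_{ik})^2\mid X,Y,\cC\big]\le h_k(D,u,x_i)+4M\varepsilon_0+o(1),
\]
where $h_k(D,u,x)=\E_Z(\langle u,x\rangle-g_k(Dx+Z))^2$ is a polynomial in $(D,u,x)$.

We now average over $i\in I$. Given $(X,Y,\cC)$, the rows are independent and the $z_{ik}$ are bounded. The average of $(\langle u,x_i\rangle-z_{ik})^2$ is a quadratic in $u$, so it is within $o_P(1)$ of its conditional mean, uniformly in $u$. Also, the empirical moments of $(x_i)_{i\in I}$ converge. So the average of $h_k(D,u,x_i)$ is within $o_P(1)$ of the left side of (\ref{net}) for $g_k$, uniformly in $(D,u)$. This uniformity allows $D$ to depend on $X$.

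Each $z_{\cdot k}$ is constant on the cells of $\cP$, and cell averages minimize squared error among such vectors. Therefore, uniformly in $u$,
\begin{align*}
u'Q(\cP)u&\ge\frac1{|I|}\sum_{i\in I}\langle u,x_i\rangle^2-\min_k\frac1{|I|}\sum_{i\in I}(\langle u,x_i\rangle-z_{ik})^2\\
&\ge F(\lambda_{\min}(D'D))-(1+4M)\varepsilon_0-o_P(1).\qedhere
\end{align*}
\end{proof}

A \emph{procedure} is the routine \textsc{Partition}$_t$ with a fixed depth and fixed tuning, together with a constant $\eta>0$. It is applied to fixed sets $I,J$ of size at least $(1-\eta)n$. The constant $\eta$ can always be decreased. For a continuous function $\phi$ on $[0,\infty)$, define
\[
U(\phi)=\inf_{\text{procedures}}\ \limsup_n\ \sup_{I,\,J,\ \text{admissible laws}}\E\,\phi(q(\cP)),
\]
where $\cP$ is the output. The functional $U$ is monotone, and $U(c\phi+c')=cU(\phi)+c'$ for $c\ge0$. The model is invariant under transposition, so $U$ describes column partitions too.

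\begin{lem}\label{L3}
If $\phi$ is continuous, convex and nonincreasing, then $U(\phi)\le U(\phi\circ f)$.
\end{lem}
\begin{proof}
Take a procedure with constant $\eta_0$. Add one level with $\lceil4/\eta_0\rceil$ groups $I_k$, a constant $\eta\le\eta_0/2$, and accuracy $\varepsilon$ in Lemma \ref{L2}. For large $n$ the old procedure applies to $A(I\setminus I_k,J)'$. Its output $\cC_k$ is conditionally independent of $A(I_k,J)$. So the partition $\cP_k$ of $I_k$ satisfies $q(\cP_k)\ge f((1-\eta)q(\cC_k))-\varepsilon$ with probability $1-o(1)$.

The matrix $Q(\cP)$ is a fixed convex combination of the $Q(\cP_k)$, and $\phi\circ\lambda_{\min}$ is convex. Hence $\E\phi(q(\cP))\le\max_k\E\phi(q(\cP_k))$. Let $n\to\infty$ and then $\eta,\varepsilon\to0$, using the uniform continuity of $f$ and $\phi$ on $[0,M^2]$.
\end{proof}

\begin{lem}\label{L4}
There is a constant $C=C(\theta,\nu)$ such that $U\big(q\mapsto1/(q+\kappa)\big)\le C$ for every $\kappa>0$.
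\end{lem}
\begin{proof}
We analyze \textsc{Start}. Choose $\eta$ and $\zeta$ with $1/(\theta^2(1-\eta))<\zeta<1$. Let $\ell$ be the smallest odd integer with $\zeta^\ell\le1/n$, and put $n_0=(1-\eta)n-\ell$. We first prove that
\begin{align}\label{saw}
\E\,W(i,j)^2\le C_0,\qquad \frac{X(I,:)'\,W\,Y(J,:)}{|I||J|}=I_d+o_P(1).
\end{align}

\emph{Reduction to two-valued weights.} Given $(X,Y)$, both statistics are multilinear in $A$. By (\ref{hoeff}), passing to $\mathcal F_{-b,b}$ with $b^2=1+\theta^2M^4/n$ preserves their means and can only increase their second moments. Under that law $A_e^2=b^2$. Put $\chi=b^2n/\theta^2$, so that $\chi\le\zeta n_0$ for large $n$.

\emph{Pairs of paths.} Let $\gamma,\gamma'$ be independent uniform self-avoiding paths of length $\ell$ from $i$ to $j$. Their common vertices and common edges form $c\ge1$ disjoint subpaths, some possibly single vertices. If these have $h$ edges in total, they have $h+c$ vertices. We have
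\[
\E\,W(i,j)^2\le\E_{\gamma,\gamma'}\Big[\chi^h\;\E\prod_{(k,l)\in\gamma\triangle\gamma'}\langle x_k,y_l\rangle\Big].
\]
Each path has $c-1$ arcs between the common subpaths. The interior vertices of these arcs integrate out, by the identity $\E_z\langle u,z\rangle\langle z,v\rangle=\langle u,v\rangle$. So the inner expectation has absolute value at most $M^{4c}$.

A \emph{pattern} records, for each common subpath, its position in both paths, its length and its direction. There are at most $(2(\ell+1)^3)^c$ patterns with $c$ subpaths. Each has probability at most $n_0^{-(h+c-2)}$, so it contributes at most $\zeta^hn_0^{2-c}M^{4c}$. There are three cases.
\begin{itemize}
\item If $c=1$, the paths coincide, and the contribution is at most $M^4n_0\zeta^\ell\le M^4$.
\item If $c=2$, the paths share an initial and a final segment. The total is at most $M^8(1-\zeta)^{-2}$.
\item The patterns with $c\ge3$ contribute $O(\ell^9/n)$ in total.
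\end{itemize}
This proves the first claim in (\ref{saw}).

For the second claim, fix unit vectors $u,v$ and let $\Xi=\sum_{i,j}\langle u,x_i\rangle W(i,j)\langle v,y_j\rangle/(|I||J|)$. Integrating along a path gives $\E\,\Xi=\langle u,v\rangle$. Expand $\E\,\Xi^2$ over pairs of paths with free endpoints. Disjoint pairs contribute at most $\langle u,v\rangle^2$. A pattern with $c\ge1$ now has probability at most $n_0^{-(h+c)}$. The four end pieces contribute at most $M$ each, so the inner expectation is again bounded by $M^{4c}$. These patterns contribute $O(\ell^3/n)$. Hence $\Var(\Xi)\to0$, which proves (\ref{saw}).

\emph{Computation.} Colour the nodes at random with $\ell+1$ colours. Keep only the paths whose nodes have distinct colours, and divide by the probability of this event, which is at least $e^{-\ell-1}$. Given $A$, the result is unbiased for $W$. Dynamic programming over sets of colours computes it in time $2^\ell n^{O(1)}$. The bounds above were termwise and absolute, so its entries have second moment at most $C_0e^{2\ell+2}$. An average over $\lceil ne^{2\ell+2}\rceil$ colourings is thus within $O(n^{-1/2})$ of $W$ entrywise in $L^2$. This average also satisfies (\ref{saw}), with a larger $C_0$, and we now call it $W$.

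\emph{The partition.} This step is a form of the weak regularity lemma \cite{FK}. Let $z\in\R^I$ have $\|z\|_\infty\le1$ and zero sum on every cell. Since $|s-[s]_{1/\varepsilon,\varepsilon}|\le\varepsilon(1+s^2)$, each retained singular vector satisfies $|z'u_k|\le2\varepsilon\sqrt{|I|}$. The other singular values are at most $\varepsilon\|W\|_F$. Hence $\|W'z\|^2\le5\varepsilon^2|I|\,\|W\|_F^2$.

Put $w^2=\|W\|_F^2/(|I||J|)$, and let $u$ be a unit eigenvector of $Q(\cP)$ for its smallest eigenvalue. Split $\langle u,x_i\rangle$ into $\langle u,\bar x_i\rangle$ and a remainder. The remainder is bounded by $2M$ and has zero cell sums. By (\ref{saw}), with probability $1-o(1)$,
\[
\frac12\le\frac{u'X(I,:)'\,W\,Y(J,:)u}{|I||J|}\le Mw\big(\sqrt{q(\cP)}+5M\varepsilon\big).
\]
Choose $\varepsilon$ with $25M^2\varepsilon^2=\kappa$. On this event $1/(q(\cP)+\kappa)\le8M^2w^2$, and off it the left side is at most $1/\kappa$. The lemma follows with $C=8M^2C_0$.
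\end{proof}

Lemma \ref{L4} bounds only an expectation, because heavy tails can keep $\|W\|_F$ from concentrating. The next proof removes this weakness by a contraction.

\begin{proof}[Proof of Theorem \ref{T4}(a)]
Put $q_0=1-\theta^{-2}$, and define the convex nonincreasing functions
\[
\phi_\kappa(q)=\Big(\frac1{q+\kappa}-\frac1{q_0}\Big)_+ .
\]
The map $s\mapsto s/(1+s)$ is $1$-Lipschitz and lies below $F$. So $f(q)+\kappa\ge(\theta^2q+\kappa)/(1+\theta^2q+\kappa)$. Since $1/q_0=1+\theta^{-2}/q_0$, this gives $\phi_\kappa\circ f\le\theta^{-2}\phi_{\kappa/\theta^2}$. The number $U_0=\sup_{\kappa>0}U(\phi_\kappa)$ is finite by Lemma \ref{L4}, and Lemma \ref{L3} gives $U_0\le\theta^{-2}U_0$. Hence $U_0=0$.

Call $r$ \emph{attainable} if $U(q\mapsto(r-q)_+)=0$. Since $\phi_\kappa(q)\ge(q_0-\kappa-q)_+$, the value $q_0/2$ is attainable. Suppose that $r$ is attainable. For every $\varepsilon>0$, continuity and monotonicity of $f$ give a constant $C_\varepsilon$ with $(f(r)-f(q))_+\le\varepsilon+C_\varepsilon(r-q)_+$. By Lemma \ref{L3}, $f(r)$ is attainable. The iterates of $q_0/2$ under $f$ increase to $q_*$, so $q_*$ is attainable.

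By Markov's inequality, for every small $\varepsilon$ there is a procedure with $\eta\le\varepsilon$ whose output has quality at least $q_*-\varepsilon$ with probability at least $1-\varepsilon$, for large $n$. Use it in Algorithm \ref{alg}, with $\lceil2/\eta\rceil$ groups on each side. Fix a block $I\times J$, and let $\cP,\cC$ be the partitions of $I$ and $J$. By Lemma \ref{L2}, with probability at least $1-2\varepsilon-o(1)$, both have quality at least
\[
r_\varepsilon=f\big((1-\varepsilon)(q_*-\varepsilon)\big)-\varepsilon .
\]
Given $(X,Y)$, these partitions are independent of $A(I,J)$. Averaging over their cells is an orthogonal projection of bounded rank, so the noise contributes $O(1)$ to the expected squared error. The projection of $\Omega(I,J)$ has squared norm $\theta^2|I||J|\,\mathrm{tr}(Q(\cP)Q(\cC))/n$, and this trace is at least $d\,q(\cP)q(\cC)$. By Pythagoras,
\[
\E\|\hat\Omega(I,J)-\Omega(I,J)\|_F^2\le\frac{\theta^2d\,|I||J|}{n}\big(1-(1-2\varepsilon)r_\varepsilon^2+o(1)\big)+O(1).
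\]
Sum over the blocks and divide by $\E\|\Omega\|_F^2=n\theta^2d$. Since $r_\varepsilon\to q_*$ as $\varepsilon\to0$, part (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}(b)]
Normal weights are admissible, so it suffices to bound their Bayes risk from below. We use the following result of Miolane \cite{Mio}. Let $A=\sqrt{\lambda/n}\,xy'+Z$ be $n\times n$, where the $x_i$ and $y_j$ are independent copies of a bounded variable with mean zero and variance one. For almost every $\lambda>0$, the Bayes risk for $xy'$, divided by $n^2$, converges to $1-q_1q_2$ for some solution of $q_1=F(\lambda q_2)$, $q_2=F(\lambda q_1)$.

Monotonicity of $F$ forces $q_1=q_2$. Let $\lambda\downarrow\theta^2$ along such values. Every limit point of the corresponding solutions is a fixed point of $f$, so it is at most $q_*$. The Bayes risk is nonincreasing in $\lambda$. Its lower limit at $\lambda=\theta^2$ is therefore at least $1-q_*^2$, which matches part (a).

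For pure nodes, $F(s)=\E\tanh(s+\sqrt sZ)$ is strictly concave \cite{DAM} and $F(0)=0$. So $f$ has at most one positive fixed point.
\end{proof}

\subsection{Proof of Theorem \ref{T5}}
\begin{proof}
\emph{Lower bound.} Since $q_*$ is attainable, some procedure has $\E\,q(\cP)\ge q_*-\varepsilon$ for large $n$. Run it on all rows, holding out a set $J_0$ of $\lfloor\eta n\rfloor$ columns. For a cell $S$ and $j\in J_0$, put
\[
w_S=\frac1n\sum_{i\in S}x_i,\qquad T_{Sj}=\frac1{\sqrt n}\sum_{i\in S}A(i,j).
\]
Given $(X,Y,\cP)$, the $T_{Sj}$ are independent, with means $\theta w_Sy_j$ and variances at most $1$. So for $S\ne S'$, the average $\hat w_{SS'}$ of $\theta^{-2}T_{Sj}T_{S'j}$ over $j\in J_0$ equals $w_Sw_{S'}+o_P(1)$.

Choose signs $s_S$ that maximize $\sum_{S\ne S'}s_Ss_{S'}\hat w_{SS'}$, and set $\hat x_i=s_S$ for $i\in S$. There are boundedly many cells, so these signs maximize $(\sum_Ss_Sw_S)^2$ up to $o_P(1)$. Up to $o_P(1)$, the overlap is then
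\[
\sum_S|w_S|=\frac1n\sum_i|\bar x_i|\ge\frac1n\sum_i\bar x_i^2=q(\cP).
\]

\emph{Upper bound.} The law (\ref{erase}) has the required mean and has second moment $1$, so it is admissible. Given $A$, the labels on each connected component of $\mathcal A$ are known up to a sign, and these signs are independent and uniform. Let $n_C$ be the number of rows in component $C$. Every $\hat x\in[-1,1]^n$ satisfies
\[
\E\frac{\langle\hat x,x\rangle^2}{n^2}\le\E\sum_C\frac{n_C^2}{n^2}\le\frac1n+\mathbb P(\text{rows $1$ and $2$ are connected}).
\]
For fixed $t$, the depth-$t$ neighbourhoods of the two rows are disjoint with probability $1-o(1)$. They converge to independent Galton--Watson trees with Poisson$(\theta^2)$ offspring. If they are disjoint and the rows are connected, both reach depth $t$. Letting $t\to\infty$ bounds the upper limit of the last probability by $\varrho^2$. Hence $\limsup O_n\le\varrho$. Finally,
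\[
\theta^2=\frac{-\log(1-\varrho)}{\varrho}=\sum_{k\ge0}\frac{\varrho^k}{k+1}\ge\sum_{k\ge0}\Big(\frac\varrho2\Big)^k=\frac1{1-\varrho/2},
\]
which gives $\varrho\le2(1-\theta^{-2})$.

\emph{Normal weights.} By \cite{BN}, the top left singular vector $\hat u$ of $\theta xy'/\sqrt n+Z$ satisfies $\langle\hat u,x\rangle^2/n\to1-\theta^{-2}$. By rotation invariance, its component orthogonal to $x$ has a uniformly random direction. Up to a global sign, the empirical law of $\sqrt n\,x_i\hat u_i$ therefore converges to the Normal law with mean $\sqrt{1-\theta^{-2}}$ and variance $\theta^{-2}$. So $\hat x_i=\mathrm{sign}(\hat u_i)$ has limiting overlap $2\Phi(\sqrt{\theta^2-1})-1$.
\end{proof}
\end{document}
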